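# Rates of convergence for variance-weighted random forest models under a complex sample design

Claude

*Autonomous unpublished manuscript*

**Abstract**

A forest of completely random trees places its splits without looking at the response. To make such a forest adaptive, Toth and McConville (2024) weight each end-node by a decreasing function of its estimated variance. We ask how much weights of this kind can achieve, and whether they should decrease with the variance at all.

We consider bounded regression functions of bounded variation in $d\ge2$ predictors, for which the minimax mean squared error is $n^{-1/d}$. All rates are stated up to logarithmic factors. With end-nodes of one size, no variance weights improve on $n^{-1/(d+1)}$. When nodes of all sizes may be used, the best rate attainable with decreasing weights is exactly $n^{-1/(d+1/2)}$.

Weights that *increase* with the variance do strictly better for $d\ge3$, and they attain the minimax rate for $d\ge4$. These upper bounds use polynomially many trees and hold under informative sample designs.

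**Key Words:** Bounded variation; End-node weights; Minimax rate; Sample design; Tree models.

## 1. Introduction

The random forests of Breiman (2001) adapt to a regression function by using the response to choose their splits. They also rely on the bootstrap, which is awkward under a complex sample design. Building on Toth and Eltinge (2011), Toth and McConville (2024) avoid the bootstrap by growing completely random trees. The response enters only when the trees are averaged: an end-node with estimated variance $\tilde V$ receives a weight proportional to $(\tilde V+1)^{-1}$.

Those authors credit the weights with the adaptivity of the method. Their consistency theorem does not measure this contribution, since its proof shows that the weights become equal in the limit. Moreover, as we show in Section 3.1, their bias correction reverses the order of the weights. Their two estimators therefore disagree about whether a node should be rewarded or penalized for a small variance. This raises a natural question: *what is the best rate of convergence that variance weights can deliver, and in which direction should they point?*

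Rates for forests with response-free splits are known mainly for equal weights and smooth functions (Arlot and Genuer, 2014; Mourtada, Gaïffas and Scornet, 2020; Klusowski, 2021). Other work weights trees or prunings by their prediction error (Mourtada, Gaïffas and Scornet, 2021; Chen, Yu and Zhang, 2023). Variance weights have an older history in image processing, where they are used to preserve edges (Kuwahara, Hachimura, Eiho and Kinoshita, 1976; Papari, Petkov and Campisi, 2007). We know of no rates for them in either literature. The closest results in spirit concern other nonlinear filters (Arias-Castro and Donoho, 2009; Arias-Castro, Salmon and Willett, 2012).

Since variance weights are meant to detect nodes that mix unlike units, we study regression functions of bounded variation. These can have jumps and small pockets of atypical units. Their minimax rate is $n^{-1/d}$ up to logarithms (del Álamo, Li and Munk, 2021; Hu, Green and Tibshirani, 2022), and trees optimized on the response attain it on a lattice (Chatterjee and Goswami, 2021).

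In this article, we show that the best decreasing weights miss this rate by exactly half a dimension. The lower bound allows any number of boxes, of any sizes and shapes, each with its own weight function. We then show that increasing weights remove the loss when $d\ge4$. Both of our constructions borrow the idea of enlarging a window until a homogeneity test fails (Lepski, Mammen and Spokoiny, 1997; Polzehl and Spokoiny, 2003). Those procedures compare means over different windows, whereas here a node sees only its own variance.

Section 2 gives the tree model and the conditions. Section 3 defines the forests and states the main results. Section 4 compares the rates and treats forests with few trees, and Section 5 concludes. The proofs are in the Appendix.

## 2. Completely random tree models

Let $\{(Y_i,\mathbf X_i,Z_i)\}_{i=1}^N$ be independent draws from a super-population model $\xi$, where $Z$ is a size variable. A sample $S$ of expected size $n$ is drawn with inclusion probabilities $\pi_i$. The target is $h(\mathbf x)=E_\xi[Y\mid \mathbf X=\mathbf x]$.

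A *box* is a product of intervals in $[0,1]^d$. We write $|B|$ for its volume, $P(B)$ for its probability under $\xi$, and $\#B$ for its number of sampled units. Its Hájek mean and variance are

$$
\tilde\mu_B=\frac{\sum \pi_i^{-1}y_i}{\sum \pi_i^{-1}},\qquad 
\tilde V_B=\frac{\sum \pi_i^{-1}(y_i-\tilde\mu_B)^2}{\sum \pi_i^{-1}},
$$

where the sums run over the sampled units in $B$. Given the sample, $M$ trees are grown independently by the algorithm of Toth and McConville (2024), described in Figure 2.1.

**Figure 2.1 Algorithm for a completely random tree.**

> 1. Begin with the node $[0,1]^d$.
> 2. A node with fewer than $2n_{\rm end}$ sampled units is an end-node.
> 3. In any other node, draw a predictor uniformly. Draw the cut uniformly from its observed values that leave at least $n_{\rm end}$ units on each side.
> 4. Treat both children in the same way.

Our upper bounds take $n_{\rm end}=5$, the value those authors use whenever $n<6\times10^7$. Our lower bounds allow any value. Fix $d\ge2$ and $\kappa\ge2$.

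**Condition 1:** $\mathbf X$ has a density $f$ on $[0,1]^d$ with $\kappa^{-1}\le f\le\kappa$.

**Condition 2:** $|Y|\le\kappa$, and $\mathrm{Var}_\xi(Y\mid\mathbf X)=\sigma^2$ is constant.

**Condition 3:** $0\le h\le1$ and $\mathrm{TV}(h)\le\kappa$.

**Condition 4:** $1\le Z\le\kappa$, $N\ge\kappa n$ and $\pi_i=nZ_i/\sum_{j=1}^N Z_j$.

**Condition 5:** Given the population, the inclusion indicators are negatively associated.

In Condition 3, $\mathrm{TV}(h)$ is the total mass of the distributional gradient of $h$ in the open cube. It equals $\int\|\nabla h\|$ for smooth $h$, and it equals the perimeter of a set when $h$ is its indicator. Condition 4 lets $Z$ depend arbitrarily on $Y$, so the design can be informative. Condition 5 holds for Poisson and simple random sampling, and for conditional Poisson and Sampford sampling (Brändén and Jonasson, 2012).

The risk of an estimator $\mathcal F$ is

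$$
R(\mathcal F)=E\int\{\mathcal F(\mathbf x)-h(\mathbf x)\}^2f(\mathbf x)\,d\mathbf x,
$$

with the expectation taken over the population, the sample and the trees.

The lower bounds already hold in a simple submodel. Fix a density $\psi^2$, where $\psi$ is smooth, even and supported in $\{1/2\le|u|\le1\}$. For $0<b\le1/4$, let $\mathcal M(b)$ be the set of models with simple random sampling, uniform $\mathbf X$, any $h$ satisfying Condition 3, and

$$
Y=h(\mathbf X)+be,
$$

where $e$ has density $\psi^2$ and is independent of $\mathbf X$.

Throughout, $L=\log n$ and $\gamma=L^{-(d+3)}$. The positive constants $c$ and $C$ depend only on $d$, $\kappa$ and $\psi$. All statements are for sufficiently large $n$.

## 3. Variance-weighted forest models

### 3.1 Weights on end-nodes of one size

Let $\tilde\mu_j$ and $\tilde V_j$ belong to the end-node of tree $j$ that contains $\mathbf x$, and let the weights $\lambda_j\propto(\tilde V_j+1)^{-1}$ sum to one. Equation (3.5) of Toth and McConville (2024) is the average $\sum_j\lambda_j\tilde\mu_j$. With $\bar\mu=M^{-1}\sum_j\tilde\mu_j$, their bias-corrected estimator (3.8) is

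$$
\sum_j\lambda_j\tilde\mu_j-\frac{M}{M-1}\sum_j\Big(\lambda_j-\frac1M\Big)(\tilde\mu_j-\bar\mu)=\sum_j\frac{1-\lambda_j}{M-1}\,\tilde\mu_j .
$$

The equality holds because the second sum on the left is $\sum_j\lambda_j\tilde\mu_j-\bar\mu$. Thus the corrected formula is within $O(1/M)$ of the unweighted forest, and it gives the most weight to the node with the largest variance. Both estimators are covered by the following bound.

**Proposition 3.1.** *Let $k=k_n\ge1$ and $\gamma\le b\le1/4$. Suppose $\mathcal F(\mathbf x)$ is a convex combination of the means of boxes that contain $\mathbf x$, are chosen without the responses, and hold between $k$ and $2k$ units. If the coefficients depend on the responses only through the variances of these boxes, then*

$$
\sup_{\mathcal M(b)}R(\mathcal F)\ge L^{-C}n^{-1/(d+1)}.
$$

Xu, Cai and Tan (2026) prove a related pointwise limitation for one-dimensional CART with a single minimum leaf size.

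### 3.2 Extended notation for nodes of all sizes

To go further, we let every node receive a weight. Each node is an end-node of the same tree stopped earlier.

A *variance-weighted forest* consists of a finite list $\mathcal B$ of boxes containing sampled units, together with functions $\varphi_B:[0,\infty)\to[0,\infty)$. Its estimate is

$$
\mathcal F(\mathbf x)=\frac{\sum_{B\in\mathcal B:\,\mathbf x\in B}\varphi_B(\tilde V_B)\,\tilde\mu_B}{\sum_{B\in\mathcal B:\,\mathbf x\in B}\varphi_B(\tilde V_B)},\qquad 0/0=0. \tag{3.1}
$$

The boxes and the functions may depend on the sampled predictors, on independent randomization and on $\sigma^2$. They may not depend on the responses. The weights are *decreasing* if every $\varphi_B$ is nonincreasing, and *increasing* if every $\varphi_B$ is nondecreasing.

A *grid cube* is a closed cube $Q\subset[0,1]^d$ with corners in $n^{-1}\mathbb Z^d$ whose side $\ell=\ell_Q$ satisfies $n\ell^d\ge L^2$. Put

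$$
\eta(\ell)=L(n\ell^d)^{-1/2},\qquad \epsilon(\ell)=(n\ell^d)^{-1/4}.
$$

A node *fits* $Q$ if it contains $Q$ and lies within sup-norm distance $\epsilon(\ell)\ell$ of $Q$. Lemma 6.2 gives a constant $C_0$ such that, for $M\ge n^{C_0}$, every grid cube has a fitting node with high probability. Let $B(Q)$ be the first such node in a fixed ordering. If some cube has none, the estimators below are replaced by the mean of the root node.

### 3.3 Weights that decrease with the variance

Let $K=n^{2/(2d+1)}$. A *$(\Lambda,J)$-layering* consists of lists of boxes $\mathcal B_0,\dots,\mathcal B_T$ and lengths $\ell_0>\dots>\ell_T$ with the following properties, where $k_s=n\ell_s^d$.

1. Every side of a box in $\mathcal B_s$ lies between $\ell_s/\Lambda$ and $\Lambda\ell_s$.
2. No point lies in more than $J$ boxes of one layer.
3. $e^{1/(2d)}\le\ell_s/\ell_{s+1}\le2$, $\;2^{-d}K\le k_0\le K$, and $\Lambda^dL^2\le k_T\le(2\Lambda)^dL^2$.

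For $B\in\mathcal B_s$, define

$$
\varphi_B(v)=\sqrt{k_s}\;\mathbb I\{v\le\sigma^2+\eta_s\ \text{ or }\ s=T\},\qquad \eta_s=L(\Lambda^d/k_s)^{1/2}. \tag{3.2}
$$

To obtain a layering from the trees, let the $\ell_s$ be multiples of $1/n$, each half the one before. Tile $[0,1]^d$ by grid cubes of side $\ell_s$, shifting the last cube in each direction to end at the boundary, and take their fitting nodes. This gives $\Lambda=3$ and $J\le C$. Call the resulting estimator $\mathcal F^{\downarrow}$.

**Proposition 3.2.**

*(a) Every variance-weighted forest with decreasing weights satisfies*

$$
\sup_{\mathcal M(\gamma)}R(\mathcal F)\ge L^{-C}n^{-2/(2d+1)}.
$$

*If all its boxes hold at least $L^{2d+8}$ units, the same bound holds over $\mathcal M(1/4)$, where the error distribution is fixed.*

*(b) If Conditions 1 through 5 hold and $M\ge n^{C_0}$, then $R(\mathcal F^{\downarrow})\le L^Cn^{-2/(2d+1)}$.*

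The exponent has a simple explanation. To reach risk $1/K$ where $h$ is flat, boxes with at least about $K$ units must carry the weight. A pocket of $r$ atypical units changes their sums of squares by about $r$, which is hidden by noise when $r\ll\sqrt K$. Small boxes at the edge of the pocket do notice it, but under decreasing weights this only lowers their influence. Condition 3 allows such pockets to fill a volume of order $(r/n)^{1/d}$. Balancing $1/K$ against $(\sqrt K/n)^{1/d}$ gives the rate.

### 3.4 Weights that increase with the variance

This explanation suggests letting a small box gain weight when it notices a change. Put

$$
\alpha=\min\Big\{\frac1d,\ \frac4{3d+4}\Big\},\qquad K=n^\alpha .
$$

Consider all grid cubes with $n\ell_Q^d\le K$, and let $\ell_{\max}$ be their largest side. Rank them $1,2,\dots$ from largest to smallest, breaking ties in a fixed way. Let $\mathcal F^{\uparrow}$ be the forest (3.1) with boxes $B(Q)$ and weights

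$$
\varphi_{B(Q)}(v)=n^{\operatorname{rank}(Q)}\;\mathbb I\{v>\sigma^2+\eta(\ell_Q)\ \text{ or }\ \ell_Q=\ell_{\max}\}. \tag{3.3}
$$

In effect, $\mathcal F^{\uparrow}$ predicts with the smallest node around $\mathbf x$ whose variance is significantly too large, and with a node of the largest size if there is none. The chosen node has little bias because it nearly coincides with a slightly smaller node that passed the test.

**Proposition 3.3.** *If Conditions 1 through 5 hold and $M\ge n^{C_0}$, then*

$$
R(\mathcal F^{\uparrow})\le CL^3n^{-\alpha}.
$$

*Every estimator has $\sup_{\mathcal M(b)}R\ge cn^{-1/d}$. Hence $\mathcal F^{\uparrow}$ is minimax up to logarithms for $d\ge4$. For $d\ge3$, its worst-case risk is smaller by a power of $n$ than that of every forest with decreasing weights.*

Neither construction needs prior knowledge of the error variance.

**Corollary 3.1.** *The upper bounds in Propositions 3.2 and 3.3 remain true if $\sigma^2$ is replaced by the smallest $\tilde V_B$ over $\mathcal B_0$ in (3.2), or over the nodes with $\ell_Q=\ell_{\max}$ in (3.3).*

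## 4. Relative performance of the estimators

Table 4.1 collects the results. An entry $a$ stands for a worst-case risk of $n^{-a}$, so larger entries are better.

**Table 4.1 Best attainable exponent under Conditions 1 through 5.**

| Method | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| One end-node size, any variance weights | $\le1/3$ | $\le1/4$ | $\le1/(d+1)$ |
| All node sizes, decreasing weights | $2/5$ | $2/7$ | $1/(d+\tfrac12)$ |
| All node sizes, increasing weights | $\ge2/5$ | $\ge4/13$ | $1/d$ |
| Any estimator | $\le1/2$ | $\le1/3$ | $1/d$ |

### 4.1 Forests with few trees

The nodes of completely random trees tend to be elongated (Bettinger, Portier and Saumard, 2026), and Section 3 uses many trees to find well-shaped ones. For decreasing weights, far fewer trees suffice when the sampled predictors are uniform.

Let $\Lambda=\exp(L^{2/3})$. At each depth $s$, keep the nodes whose sides are all within a factor $\Lambda$ of $e^{-s/(2d)}$. Over the range of depths prescribed by property 3, these nodes form a $(\Lambda,M)$-layering. Give them the weights (3.2).

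**Proposition 4.1.** *Suppose Conditions 1 through 5 hold and $f(\mathbf x)E_\xi[Z\mid\mathbf x]$ is constant. With $M=\lceil L^2\rceil$ trees, the risk of this forest over $I=[L^{-2},1-L^{-2}]^d$ is at most $n^{-2/(2d+1)+o(1)}$.*

The design may still be informative through the errors. The proof of Proposition 3.2(a) works point by point, so this exponent is also optimal over $I$.

## 5. Conclusions

Variance weights can improve the rate of a completely random forest, provided they are applied to nodes of different sizes. Their direction matters. Penalizing variance, which is the usual choice, costs exactly half a dimension relative to the minimax rate. Letting small heterogeneous nodes claim the weight removes this cost when there are at least four predictors.

The upper bounds assume continuous predictors and constant error variance. The increasing weights use polynomially many trees, so Proposition 3.3 establishes what is possible and does not yet give a practical algorithm. We have not determined the best exponent for increasing weights when $d=2$ or $3$.

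## Appendix

### Proofs and minor results

Write $h_B$ and $v_B$ for the mean and variance of $h(\mathbf X)$ given $\mathbf X\in B$. All the forests are bounded by $\kappa$, so events of probability $O(n^{-2})$ can be ignored.

**Lemma 6.1.** *For $g\in\{1,Y,Y^2,Z\}$, let $\hat t_g(B)=N^{-1}\sum_{i\in S}\pi_i^{-1}g_i\mathbb I\{\mathbf x_i\in B\}$. On an event $\mathcal E$ of probability at least $1-n^{-2}$, every box satisfies*

$$
\big|\hat t_g(B)-E_\xi[g\,\mathbb I\{\mathbf X\in B\}]\big|\le C\big(\sqrt{|B|L/n}+L/n\big). \tag{6.1}
$$

*On $\mathcal E$, every box with $n|B|\ge L^{3/2}$ therefore has $cn|B|\le\#B\le Cn|B|$ and*

$$
|\tilde\mu_B-h_B|+|\tilde V_B-\sigma^2-v_B|\le C\sqrt{L/(n|B|)}. \tag{6.2}
$$

**Proof of Lemma 6.1.** By taking positive and negative parts, assume $0\le g\le C$. Fix a box with corners in $n^{-1}\mathbb Z^d$. Bernstein's inequality shows that the population mean of $g\mathbb I_B$ is within the right side of (6.1) of its expectation, except with probability $n^{-2d-3}$.

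Given such a population, $\hat t_g(B)$ is unbiased for that mean. Its summands lie in $[0,C/n]$, and their variances total at most $C(|B|+L/n)/n$. Negative association bounds the moment generating function of the sum by the product of those of the summands (Joag-Dev and Proschan, 1983). So Bernstein's inequality applies again.

Take a union bound over the $O(n^{2d})$ such boxes. Any other box lies between two of them whose volumes differ by $O(1/n)$, which gives (6.1). The remaining claims follow from

$$
\#B=\frac{nN\,\hat t_Z(B)}{\sum_j Z_j},\qquad \tilde\mu_B=\frac{\hat t_Y}{\hat t_1},\qquad \tilde V_B=\frac{\hat t_{Y^2}}{\hat t_1}-\tilde\mu_B^2,
$$

together with $\mathrm{Var}_\xi(Y\mid\mathbf X\in B)=\sigma^2+v_B$. ∎

**Lemma 6.2.** *There is a constant $C_0$ such that, given a sample in $\mathcal E$ and $M\ge n^{C_0}$, every grid cube has a fitting node with probability at least $1-n^{-2}$.*

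**Proof of Lemma 6.2.** Fix $Q$ with side $\ell$, write $\epsilon=\epsilon(\ell)$, and let $Q^a$ be its sup-norm $a$-neighbourhood. Suppose a node satisfies $Q\subset B\subset Q^{a'}$, and let $\epsilon\ell\le a\le a'$.

Consider a face of $B$ farther than $a$ from the corresponding face of $Q$. The slab of $B$ of thickness $a$ just beyond that face of $Q$ has volume at least $\epsilon\ell^d\ge L^{3/2}/n$. It also occupies a fraction at least $a/(\ell+2a')$ of $B$. All but at most nine of its units are admissible cut values. By Lemma 6.1, the next cut uses this coordinate and falls in the slab with probability at least $ca/(\ell+2a')$.

Treating the faces in turn, we reach a node between $Q$ and $Q^a$ with probability at least $\{ca/(\ell+2a')\}^{2d}$. Start at the root and apply this with $a=2^j\ell$ and $a'=2a$, for $j=\lceil\log_2(1/\ell)\rceil,\dots,0$. Then apply it with $a=\epsilon\ell$ and $a'=\ell$.

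One tree thus fits $Q$ with probability at least $c^{CL}\epsilon^{2d}\ge n^{-C_1}$ for some constant $C_1$. With $C_0=C_1+1$, all the trees fail with probability at most $e^{-n}$. There are at most $(n+1)^{d+1}$ grid cubes. ∎

We use two standard inequalities for functions of bounded variation on the unit cube (Ambrosio, Fusco and Pallara, 2000, Chapter 3):

$$
\Big\|h-\int h\Big\|_{d/(d-1)}\le C\,\mathrm{TV}(h),\qquad \int|h(\mathbf x+\mathbf t)-h(\mathbf x)|\,d\mathbf x\le\|\mathbf t\|\,\mathrm{TV}(h). \tag{6.3}
$$

The second integral runs over those $\mathbf x$ for which both points lie in the cube.

**Lemma 6.3.** *Suppose the boxes in a list have sides at most $a$, and no point lies in more than $J$ of them. Then, for every $\eta>0$,*

$$
\sum_BP(B)\min(v_B,\eta)\le CJa\,\eta^{1/d}.
$$

**Proof of Lemma 6.3.** Let $m_B$ be the Lebesgue mean of $h$ on $B$. Since $|h-m_B|\le1$ and $d/(d-1)\le2$,

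$$
v_B\le\kappa^2|B|^{-1}\int_B|h-m_B|^{d/(d-1)}.
$$

Rescaling $B$ to the unit cube and using (6.3) gives $v_B^{1-1/d}\le Ca\,\mathrm{TV}(h;B^\circ)/|B|$, where the variation is taken over the interior of $B$. Now use $\min(v_B,\eta)\le\eta^{1/d}v_B^{1-1/d}$ and $\sum_B\mathrm{TV}(h;B^\circ)\le J\kappa$. ∎

**Lemma 6.4.** *Give a $(\Lambda,J)$-layering the weights (3.2), and let $D$ be the set of points covered by every layer. On $\mathcal E$,*

$$
\int_D(\mathcal F-h)^2f\le(LJ\Lambda)^Cn^{-2/(2d+1)}.
$$

**Proof of Lemma 6.4.** Put $A_s=\sum_{B\in\mathcal B_s}P(B)\min(v_B,\eta_s)$. In layer $s$, the right side of (6.2) is at most $C\eta_s/\sqrt L$. Therefore a box with positive weight has $v_B\le C\eta_s$, and a box with zero weight has $v_B\ge\eta_s/2$. For $s=T$, the first claim holds because $\eta_T\ge c$.

Split $\mathcal F(\mathbf x)-h(\mathbf x)$ into the weighted averages of $h_B-h(\mathbf x)$ and of $\tilde\mu_B-h_B$. The square of the first is at most the sum of $\{h_B-h(\mathbf x)\}^2$ over the boxes with positive weight that contain $\mathbf x$. Its integral is therefore at most $C\sum_sA_s$.

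For the second, let $s(\mathbf x)$ be the first layer in which $\mathbf x\in D$ lies in a box with positive weight. The denominator is at least $\sqrt{k_{s(\mathbf x)}}$. By (6.2), each of the $O(L)$ layers contributes at most $CJ\sqrt{L\Lambda^d}$ to the numerator. So the square is at most $CL^3J^2\Lambda^d/k_{s(\mathbf x)}$.

If $s(\mathbf x)=s+1$, then $\mathbf x$ lies in a zero-weight box of layer $s$. These boxes have total probability at most $2A_s/\eta_s$, and $1/k_{s+1}\le2^d\eta_s$. Hence

$$
\int_D\frac{f(\mathbf x)}{k_{s(\mathbf x)}}\,d\mathbf x\le\frac1{k_0}+C\sum_sA_s .
$$

Finally, Lemma 6.3 gives

$$
A_s\le CJ\Lambda\ell_s\eta_s^{1/d}\le(LJ\Lambda)^C(\sqrt K/n)^{1/d},
$$

and $(\sqrt K/n)^{1/d}=1/K=n^{-2/(2d+1)}$. ∎

**Proof of Proposition 3.2(b).** Apply Lemmas 6.2 and 6.4 with $D=[0,1]^d$. ∎

The lower bounds share the following construction.

*The prior.* Divide the cube into cells of side $\delta$, where $1/\delta$ is an integer of the order of a positive power of $n$. Independently on each cell, set $h=1$ with probability $q=\delta/(4d)$, and $h=0$ otherwise. Each cell with $h=1$ adds at most $2d\delta^{d-1}$ to $\mathrm{TV}(h)$. By Chernoff's bound, $\mathrm{TV}(h)\le1$ except with probability $o(n^{-2})$. It therefore suffices to bound the risk averaged over this prior.

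*Ranks around a point.* Fix $\mathbf x$ in the interior of a cell $\Gamma$, and put $r=n\delta^d$. Let $\rho_i$ be the number of sampled units in the closed box spanned by $\mathbf x$ and $\mathbf x_i$. These are the counts that define the potential nearest neighbours of Lin and Jeon (2006). Every box containing $\mathbf x$ and $\mathbf x_i$ has $\#B\ge\rho_i$.

Let $h_i=h(\mathbf x_i)\mathbb I\{\mathbf x_i\notin\Gamma\}$, and put

$$
H=\sum_i\rho_i^{-1},\qquad G=\sum_ih_i\rho_i^{-1},\qquad \bar H=L^{d+1}.
$$

At most $mH$ units have $\rho_i\le m$. The average of the $h_i$ over any box containing $\mathbf x$ is at most $G$.

Given $\mathbf x_i$, the count $\rho_i-1$ is binomial with parameters $n-1$ and $w=\prod_l|x_{il}-x_l|$. Thus

$$
E[\rho_i^{-1}\mid\mathbf x_i]\le\min\{1,(nw)^{-1}\}\le(nw)^{-1+1/L}.
$$

Since $Ew^{-1+1/L}\le(2L)^d$, we obtain $EH\le CL^d$ and $EG\le CqL^d$. If $r\to\infty$, Markov's and Chebyshev's inequalities show that

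$$
H\le\bar H,\qquad G\le q\bar H,\qquad \#\Gamma\le2r \tag{6.4}
$$

with probability $1-o(1)$, uniformly in $\mathbf x$.

*Conditioning.* Condition on the predictors, the randomization and the values of $h$ outside $\Gamma$, and assume (6.4). The boxes and weight functions are now fixed. According as $h(\mathbf x)$ is $0$ or $1$, the responses are

$$
y_i^0=h_i+be_i\qquad\text{or}\qquad y_i^1=y_i^0+\mathbb I\{\mathbf x_i\in\Gamma\}.
$$

Because $\psi$ is smooth with compact support, the squared Hellinger distance from the law of $e$ to that of $e+t$ or $(1+t)e$ is at most $Ct^2$ for $0\le t\le1$. Shifting or scaling the errors by amounts $t_i$ therefore changes their joint law by at most $C(\sum t_i^2)^{1/2}$ in total variation distance.

**Lemma 6.5.** *Let $K\ge1$ and $\tau=b/(L\sqrt{K\bar H})$. Let $\Psi$ be a statistic, possibly not defined everywhere. Suppose that adding a constant to all responses with $\rho_i\le K$ preserves the domain of $\Psi$ and adds that constant to its value. Then*

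$$
\Pr\{\Psi(y^0)\text{ is defined and }|\Psi(y^0)|\le\tau\}\le\tfrac12+o(1).
$$

**Proof of Lemma 6.5.** Adding $3\tau$ to these at most $K\bar H$ responses changes their law by $O(1/L)$. So the disjoint events $\{|\Psi|\le\tau\}$ and $\{|\Psi+3\tau|\le\tau\}$ have probabilities that differ by $o(1)$. ∎

**Proof of Proposition 3.1.** Take $1/\delta=\lceil n^{1/(d+1)}\rceil$. Then $q$ and $1/r$ both have order $n^{-1/(d+1)}$.

If $k>8r$, the mean of $y^1$ over every box used at $\mathbf x$ is at most $1/4+G+b\le3/4$. The averaged squared error at $\mathbf x$ is then at least $cq$.

If $k\le8r$, Lemma 6.5 applies to $\Psi=\mathcal F(\mathbf x)$ with $K=16r$. The averaged squared error is then at least $c\tau^2\ge L^{-C}/r$.

In both cases, integration over $\mathbf x$ gives the result. ∎

**Proof of Proposition 3.2(a).** Take $b=\gamma$ for the first claim and $b=1/4$ for the second. Let $1/\delta=\lceil n^{2/(2d+1)}\rceil$, so that $r$ has order $n^{1/(2d+1)}$ and $q$ has order $r^{-2}$. In this proof, put

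$$
\theta=\frac1{L\sqrt{\bar H}},\qquad K=\Big(\frac{64r}{b^2\theta}\Big)^2,\qquad \tau=\frac b{L\sqrt{K\bar H}} .
$$

Then $r^2\le K\le L^Cr^2$ and $G\le L^Cr^{-2}$.

Among the boxes of the forest that contain $\mathbf x$, call a box *small* if $\#B\le8r$ and *large* if $\#B\ge K$. Let $W_{\rm sm}$ and $W_{\rm lg}$ be their total weights. We follow the property

$$
W_{\rm sm}>0\quad\text{and}\quad W_{\rm lg}\le8\gamma W_{\rm sm} \tag{6.5}
$$

from $y^1$ to $y^0$.

Let $\mathcal A$ be the event that $|\sum_{\mathbf x_i\in B}e_i|\le L\sqrt{\#B}$ for all boxes. Boxes pick out at most $(n+1)^{2d}$ subsets of the sample, so $\Pr(\mathcal A)=1-o(1)$ by Hoeffding's inequality. On $\mathcal A$, in either case of the proposition, the average of $be_i$ over each box of the forest is at most $\gamma$ in absolute value.

*Step 1: accuracy when $h(\mathbf x)=1$ forces (6.5).* On $\mathcal A$, every box mean of $y^1$ is at most $1+\gamma$. If the box is not small, its mean is at most $1/4+G+\gamma\le1/2$. Suppose $\mathcal F(\mathbf x;y^1)\ge1-\gamma$. The total weight is then positive, and the share $\lambda$ on boxes that are not small satisfies

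$$
1-\gamma\le(1-\lambda)(1+\gamma)+\lambda/2.
$$

Hence $\lambda\le4\gamma$, and $y^1$ has property (6.5).

*Step 2: the pocket can be exchanged for an undetectable increase in the noise.* Define

$$
t_i=\theta\rho_i^{-1/2}\,\mathbb I\{\rho_i>8r\},\qquad y_i^*=h_i+b(1+t_i)e_i .
$$

Since $\sum t_i^2\le\theta^2\bar H=L^{-2}$, the laws of $y^*$ and $y^0$ differ by $o(1)$. We claim that, on $\mathcal A$, replacing $y^1$ by $y^*$ cannot raise the variance of a small box or lower that of a large box.

In a small box, every unit has $\rho_i\le8r$, so $t_i=0$. Also $h_i=0$, because $G<1/(8r)$. For two units that are both inside or both outside $\Gamma$, the difference between their responses is unchanged. For any other pair,

$$
|y_i^1-y_j^1|\ge1-2b\ge2b\ge|y_i^*-y_j^*|.
$$

The variance is a fixed multiple of the sum of squared pairwise differences, so the claim holds for small boxes.

Now take a large box with $m\ge K$ units. Let $SS(y)$ be the sum of squared deviations from the mean in this box, and let all sums run over its units. The mean $\bar y^0$ satisfies

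$$
|\bar y^0|\le G+bL/\sqrt K\le b/8 .
$$

At most $8r\bar H\le m/2$ units have $t_i=0$, and all units have $\rho_i\le m$. Therefore

$$
\sum t_i\ge\theta\sqrt m/2,\qquad \sum t_ih_i\le\theta\sqrt m\,G .
$$

The function $SS$ is convex, with partial derivatives $2(y_i-\bar y)$. Using $1/4\le e_i^2\le1$ and $G\le b/32$, we obtain

$$
\begin{aligned}
SS(y^*)-SS(y^0)&\ge2b\sum t_ie_i\,(be_i+h_i-\bar y^0)\\
&\ge2b\Big(\frac b8\sum t_i-\sum t_ih_i\Big)\ \ge\ \frac{b^2\theta\sqrt m}{16}\ \ge\ 4r .
\end{aligned}
$$

On the other hand, $y^1$ differs from $y^0$ on at most $2r$ units, and $(y_i^1-\bar y^0)^2\le2$ on each of them. Thus

$$
SS(y^1)\le\sum(y_i^1-\bar y^0)^2\le SS(y^0)+4r\le SS(y^*),
$$

which proves the claim.

Every $\varphi_B$ is nonincreasing, so on $\mathcal A$ property (6.5) passes from $y^1$ to $y^*$. Together with Step 1, this gives

$$
\Pr\{y^0\text{ has property (6.5)}\}\ge\Pr\{\mathcal F(\mathbf x;y^1)\ge1-\gamma\}-o(1). \tag{6.6}
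$$

*Step 3: property (6.5) prevents accuracy when $h(\mathbf x)=0$.* Let $\Psi$ be the average (3.1) restricted to boxes with fewer than $K$ units, defined when their total weight is positive. Lemma 6.5 applies to $\Psi$. If $\mathcal A$ holds and $y^0$ has property (6.5), then $\Psi(y^0)$ is defined and

$$
|\mathcal F(\mathbf x;y^0)|\ge(1-8\gamma)|\Psi(y^0)|-8\gamma\big(G+bL/\sqrt K\big).
$$

The last term is $o(\tau)$, because $G/\tau\le L^C/r$ and $\gamma L^2\sqrt{\bar H}\to0$. By (6.6) and Lemma 6.5,

$$
\Pr\{|\mathcal F(\mathbf x;y^0)|\ge\tau/2\}+\Pr\{\mathcal F(\mathbf x;y^1)<1-\gamma\}\ge\tfrac12-o(1).
$$

The averaged squared error at $\mathbf x$ is therefore at least $c\min(\tau^2,q\gamma^2)\ge L^{-C}r^{-2}$. Integration over $\mathbf x$ completes the proof. ∎

**Proof of Proposition 3.3.** Work on $\mathcal E$ and on the event of Lemma 6.2. By (6.2), a node $B(Q)$ with zero weight has $v_{B(Q)}\le2\eta(\ell_Q)$. A node with positive weight and $\ell_Q<\ell_{\max}$ has $v_{B(Q)}\ge\eta(\ell_Q)/2$.

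Let $a_0$ be the smallest side of a grid cube, so that $\eta(a_0)\ge c$. Let $a_j=2^ja_0$, for $j$ up to the first index with $a_j\ge\ell_{\max}$. Define

$$
O_j(\mathbf x)=a_j^{-d}\int_{[0,1]^d}|h(\mathbf u)-h(\mathbf x)|\,\mathbb I\{\|\mathbf u-\mathbf x\|_\infty\le3a_j\}\,d\mathbf u .
$$

By (6.3), $\int O_jf\le Ca_j$. If a box $B$ contains $\mathbf x$ and has sides between $a_j/2$ and $3a_j$, then

$$
\max\{|h_B-h(\mathbf x)|,\ v_B\}\le E_\xi\big[|h(\mathbf X)-h(\mathbf x)|\ \big|\ \mathbf X\in B\big]\le CO_j(\mathbf x). \tag{6.7}
$$

Fix $\mathbf x$. Let $Q_0$ be the cube of highest rank whose node $B_0$ contains $\mathbf x$ and has positive weight. It exists because the cubes of side $\ell_{\max}$ cover $[0,1]^d$. The positive weights are distinct powers of $n$, so

$$
\mathcal F^{\uparrow}(\mathbf x)=\tilde\mu_{B_0}+O(1/n).
$$

Write $\ell$ for the side of $Q_0$ and $\epsilon=\epsilon(\ell)$. Every grid cube that contains $\mathbf x$ and is smaller than $Q_0$ has a node of zero weight.

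*Bias.* We join $B_0$ to a node of the smallest size by a chain. If $\ell=a_0$, the chain consists of $B_0$ alone.

Otherwise, note that $\mathbf x$ lies within $\epsilon\ell$ of $Q_0$ and that $1/n\le\epsilon\ell$. So there is a grid cube $Q_1\ni\mathbf x$ of side $\ell-1/n$ whose faces lie within $3\epsilon\ell$ of those of $Q_0$. Inside $Q_1$, choose nested grid cubes $Q_2\supset Q_3\supset\cdots$ containing $\mathbf x$, whose sides run through all the $a_j$ smaller than the side of $Q_1$. Put $B_i=B(Q_i)$.

The symmetric difference of $B_0$ and $B_1$ has volume at most $C\epsilon\ell^d$. Hence

$$
|h_{B_0}-h_{B_1}|\le C\epsilon\le C\sqrt{\eta(\ell)}.
$$

For $i\ge1$, both $B_i$ and $B_{i+1}$ have zero weight, and $Q_{i+1}$ carries at least a fraction $c$ of the probability of each. Comparing both means with $h_{Q_{i+1}}$ by the Cauchy–Schwarz inequality gives

$$
|h_{B_i}-h_{B_{i+1}}|\le C\big(\sqrt{v_{B_i}}+\sqrt{v_{B_{i+1}}}\big)\le C\sqrt{\eta(\ell_{Q_i})}.
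$$

Assign to the link from $B_i$ to $B_{i+1}$ the least $j$ with $a_j\ge\ell_{Q_i}$. Then (6.7) applies to both ends of the link, and each $j$ is assigned at most twice. The mean of the last node is within $\min\{1,CO_0(\mathbf x)\}$ of $h(\mathbf x)$. Therefore

$$
|h_{B_0}-h(\mathbf x)|\le C\sum_j\min\big\{\sqrt{\eta(a_j)},\,O_j(\mathbf x)\big\}.
$$

The sum has $O(L)$ terms, so

$$
\{h_{B_0}-h(\mathbf x)\}^2\le CL\sum_j\sqrt{\eta(a_j)}\,O_j(\mathbf x). \tag{6.8}
$$

*Sampling error.* By (6.2), $(\tilde\mu_{B_0}-h_{B_0})^2\le CL/(n\ell^d)$. If $\ell=\ell_{\max}$, this is at most $CL/K$. Otherwise, since $\eta(\ell)\le1$,

$$
L/(n\ell^d)\le\eta(\ell)^2\le2\sqrt{\eta(\ell)}\;v_{B_0},
$$

which (6.7) bounds by the right side of (6.8).

*Integration.* We conclude that

$$
R(\mathcal F^{\uparrow})\le\frac{CL}K+CL\sum_ja_j\sqrt{\eta(a_j)}
=\frac{CL}K+CL^{3/2}n^{-1/d}\sum_j(na_j^d)^{1/d-1/4}.
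$$

Here $1\le na_j^d\le2^dK$ and $n^{-1/d}\max\{1,K^{1/d-1/4}\}=n^{-\alpha}$. This proves the upper bound.

For the bound on all estimators, which we may truncate to $[0,1]$, use the prior above with $1/\delta=\lceil n^{1/d}\rceil$. The cell of $\mathbf x$ contains no sampled unit with probability at least $1/4$. In that case $h(\mathbf x)$ has posterior variance $q(1-q)\ge cn^{-1/d}$.

Finally, $\alpha>2/(2d+1)$ for $d\ge3$, so the comparison follows from Proposition 3.2(a). ∎

**Proof of Corollary 3.1.** Let $\eta_*$ be the threshold at the largest size, that is, $\eta_0$ or $\eta(\ell_{\max})$. It is the smallest threshold used. The proofs above are therefore unchanged if $\sigma^2$ is replaced by a value within $o(\eta_*)$ of it. By (6.2), it suffices to find one node of the largest size with $v_B\le\eta_*/L$.

These nodes include a cover of $[0,1]^d$ with bounded overlap. Since $K\le n^{1/d}$ in both constructions, their sides are at most $3(K/n)^{1/d}\le3K^{-(1-1/d)}$. If all of them had $v_B>\eta_*/L$, Lemma 6.3 would give $\eta_*/L\le C/K$. This contradicts $\eta_*/L\ge K^{-1/2}$. ∎

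**Proof of Proposition 4.1.** Fix a sample in $\mathcal E$ and a point $\mathbf x\in I$. We claim that, with probability at least $1/2$, one tree has the following property: at every depth $s$ with $ne^{-s/2}\ge\Lambda^d$, the node containing $\mathbf x$ has all its sides within a factor $\sqrt\Lambda$ of $e^{-s/(2d)}$. Given the claim, $\Pr(\mathbf x\notin D)\le2^{-M}$, and Lemma 6.4 gives the result.

Put $t=L^{-2}$. Call a cut *close* if its distance from $\mathbf x$ is less than $t$ times the side being cut. Follow the nodes containing $\mathbf x$, and stop at the first close cut, the first node violating the property, or the last depth in question. There are at most $2L$ steps.

Before stopping, $n|B|\ge\Lambda^{d/2}\ge L^7$. By (6.1) with $g=Z$, the relative position of the next cut has a distribution function within $O(L^{-3})$ of the uniform one. So the process stops at a close cut with probability $O(1/L)$.

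Fix a coordinate, and let $u$ and $u'$ be the distances from $\mathbf x$ to the two corresponding faces of the node. Until a close cut occurs, both are at least $t(u+u')$. Hence

$$
uu'\le(u+u')^2\le uu'/t^2. \tag{6.9}
$$

A cut in this coordinate multiplies $uu'$ by a factor $W$. We have $W\le w$ exactly when the cut falls in a certain interval of length $w(u+u')$, so $\Pr(W\le w)=w+O(L^{-3})$. Also $W\ge t$ unless the cut is close.

Let $\zeta_s=\min\{\log(1/W),\log(1/t)\}$ if step $s$ cuts this coordinate, and let $\zeta_s=0$ otherwise. Given the past, $\zeta_s$ lies in $[0,2\log L]$ and has mean $1/d+O(L^{-2})$. By Doob's maximal inequality, with probability $1-o(1)$, the partial sums in every coordinate stay within $L^{3/5}$ of $s/d$, up to and including the stopping step.

If, in addition, no cut is close, then (6.9) gives

$$
\log(u+u')=-\frac s{2d}+O(L^{3/5})
$$

at all these steps. Since $L^{3/5}=o(\log\Lambda)$, the process cannot have stopped at a violation. This proves the claim. ∎

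## References

Ambrosio, L., Fusco, N. and Pallara, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press.

Arias-Castro, E., and Donoho, D.L. (2009). Does median filtering truly preserve edges better than linear filtering? *Annals of Statistics*, 37, 1172-1206.

Arias-Castro, E., Salmon, J. and Willett, R. (2012). Oracle inequalities and minimax rates for nonlocal means and related adaptive kernel-based methods. *SIAM Journal on Imaging Sciences*, 5, 944-992.

Arlot, S., and Genuer, R. (2014). Analysis of purely random forests bias. *arXiv:1407.3939*.

Bettinger, J., Portier, F. and Saumard, A. (2026). Pointwise convergence of purely random partition estimators: From random trees to prototype rules. *arXiv:2608.08360*.

Brändén, P., and Jonasson, J. (2012). Negative dependence in sampling. *Scandinavian Journal of Statistics*, 39, 830-838.

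Breiman, L. (2001). Random forests. *Machine Learning*, 45, 5-32.

Chatterjee, S., and Goswami, S. (2021). Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Annals of Statistics*, 49, 2531-2551.

Chen, X., Yu, D. and Zhang, X. (2023). Optimal weighted random forests. *arXiv:2305.10042*.

del Álamo, M., Li, H. and Munk, A. (2021). Frame-constrained total variation regularization for white noise regression. *Annals of Statistics*, 49, 1318-1346.

Hu, A.J., Green, A. and Tibshirani, R.J. (2022). The Voronoigram: Minimax estimation of bounded variation functions from scattered data. *arXiv:2212.14514*.

Joag-Dev, K., and Proschan, F. (1983). Negative association of random variables with applications. *Annals of Statistics*, 11, 286-295.

Klusowski, J.M. (2021). Sharp analysis of a simple model for random forests. *Proceedings of AISTATS 2021*. arXiv:1805.02587.

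Kuwahara, M., Hachimura, K., Eiho, S. and Kinoshita, M. (1976). Processing of RI-angiocardiographic images. In *Digital Processing of Biomedical Images*, 187-202. Plenum.

Lepski, O.V., Mammen, E. and Spokoiny, V.G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: An approach based on kernel estimates with variable bandwidth selectors. *Annals of Statistics*, 25, 929-947.

Lin, Y., and Jeon, Y. (2006). Random forests and adaptive nearest neighbors. *Journal of the American Statistical Association*, 101, 578-590.

Mourtada, J., Gaïffas, S. and Scornet, E. (2020). Minimax optimal rates for Mondrian trees and forests. *Annals of Statistics*, 48, 2253-2276.

Mourtada, J., Gaïffas, S. and Scornet, E. (2021). AMF: Aggregated Mondrian forests for online learning. *Journal of the Royal Statistical Society, Series B*, 83, 505-533.

Papari, G., Petkov, N. and Campisi, P. (2007). Artistic edge and corner enhancing smoothing. *IEEE Transactions on Image Processing*, 16, 2449-2462.

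Polzehl, J., and Spokoiny, V. (2003). Image denoising: Pointwise adaptive approach. *Annals of Statistics*, 31, 30-57.

Toth, D., and Eltinge, J. (2011). Building consistent regression trees from complex sample data. *Journal of the American Statistical Association*, 106, 1626-1636.

Toth, D., and McConville, K.S. (2024). Design consistent random forest models for data collected from a complex sample. *Survey Methodology*, 50, 185-207.

Xu, Z., Cai, Y. and Tan, Y.S. (2026). On stopping rules and spatial adaptation for CART. *arXiv:2608.15649*.
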